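# Exact Inference for Stochastic Epidemic Models in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incidence data from an outbreak in a population of size $n$ consist of $K$ counts, which take about $K\log n$ bits to write down. Yet existing exact methods for fitting a stochastic epidemic model to these counts cost at least as much as listing the cases. This article shows that exact, independent draws from the posterior distribution can be generated in expected time polynomial in $K\log n$, on average over data from the model. The result covers entire outbreaks started by a single case, and requires no identifiability or mixing assumption. It holds for the SIR and SEIR models with any phase-type infectious period and parameters in a compact box. It allows under-reporting, changes in transmission and, under a sampling-rate condition, several groups. The proof shows that for every data set the likelihood can be computed to $b$ binary places, as a function of the parameters, in time polynomial in $b+K\log n$. When the infectious period distribution is an arbitrary input, such evaluation is NP-hard.

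## 1 Introduction

Stochastic epidemic models (SEMs) describe an outbreak through the random infections and removals of individuals. Surveillance systems rarely record these events, and instead publish the number of new cases per day or week. The likelihood of these counts is a sum over all epidemic paths that could have produced them, and this sum has long been regarded as intractable.

Practitioners therefore choose between two kinds of method. Large-population approximations have a cost that does not grow with the population, but they target a different posterior. Exact methods target the right posterior, but must impute every event or enumerate the possible compartment sizes. Among the latter, Morsomme and Xu (2022) designed a data-augmented MCMC (DA-MCMC) algorithm for incidence counts and proved it uniformly ergodic. Their aim was exact inference that scales to large outbreaks. However, their minorization bound contains a factor $n^{-n_I}$, where $n_I$ is the number of cases, so it gives no useful running time. Moreover, even a perfectly mixing DA-MCMC must store $n_I$ infection times.

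This article shows that, up to logarithmic factors, exactness need not cost more as the outbreak grows. We construct a rejection sampler for the exact posterior whose expected running time is polynomial in $K\log n$. A supercritical outbreak lasts a time of order $\log n$ (Barbour, 1975), so the cost of analysing it from the first case to the last is polylogarithmic in the population size.

The main obstacle is the length of the outbreak. Perturbations of a growing epidemic are amplified exponentially, so a generic error bound loses a factor $e^{CK}$, which is a power of $n$. We show that the observed counts reveal every growing mode of the epidemic. The hidden state therefore stays in a narrow moving window, inside which its law is described by few Fourier coefficients. A second obstacle is that the posterior may concentrate on thin curved ridges. We overcome it by computing the likelihood as an explicit piecewise polynomial in the parameters.

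Section 2 introduces the model and reviews earlier work. Section 3 describes the algorithm and states the main theorems. Section 4 gives a hardness result for arbitrary infectious periods, and Section 5 discusses limitations. The proofs are in the appendices.

## 2 Background and Prior Work

### 2.1 The Stochastic SIR Model and Its Extensions

A closed population of $n\ge2$ individuals is divided into $g$ groups. Each infectious member of group $a'$ infects each susceptible member of group $a$ at rate $\beta_{aa'}=\kappa_{aa'}/n$. An infected individual passes through a latent period, which may be absent, and an independent infectious period with law $\mathcal F_a$, and is then removed. Both periods are *phase-type*: they are absorption times of finite Markov chains in which every phase can be reached. This includes the gamma laws with integer shape studied by Lloyd (2001).

Each infection is reported when it occurs, independently with probability $p$. The unit of time is the reporting interval. The matrix $\kappa$ may change at a bounded number of known integer times.

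Let $V(t)\in\mathbb N^d$ count the individuals in each latent or infectious phase of each group. Let $N(t),U(t)\in\mathbb N^g$ count the reported and unreported infections in $(0,t]$. The process is
$$X=(V,N,U)\in\mathbb N^D,\qquad S=S(0)-N-U,$$
where $S$ counts the susceptibles and $U$ is dropped if $p\equiv1$. The choice $g=1$, $p\equiv1$, with no latent period, is the non-Markovian SIR model of Morsomme and Xu (2022) with a phase-type infectious period.

We make three standing assumptions.

- The entries of $\kappa$, the probability $p$, and the nonzero entrance probabilities and transition rates of the phases are polynomials with rational coefficients in a parameter $\theta\in\Theta=[0,1]^q$, and are positive on $\Theta$.
- Either $p\equiv1$, or $p<1$ on $\Theta$.
- The initial state is known, and $S_a(0)\ge\varepsilon_0n$ for all $a$ and a fixed $\varepsilon_0>0$.

The number of initial cases may be as small as one. The constants $C,c>0$ depend only on the model and the prior, and may change from line to line. They never depend on $n$, $K$, $X(0)$, $\theta$ or the data. Finitely many such constants are built into the algorithms.

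### 2.2 Inference with Incomplete Data

The data are the counts $y_k=N(k)-N(k-1)$ for $k=1,\dots,K$. Writing $\bar y_k=y_1+\dots+y_k$, the likelihood and the evidence are
$$L(\theta)=\mathbb P_\theta\{N(k)=\bar y_k,\ k=1,\dots,K\},\qquad Z=\int_\Theta L(\theta)\pi_0(\theta)\,d\theta .$$
The unnormalized prior density $\pi_0$ is Lipschitz, takes values in $[c,1]$, and can be evaluated to $b$ bits in time polynomial in $b$. Truncated gamma priors on the rates qualify.

Running time means bit operations, and randomness comes from fair coins. An *exact draw* is a random dyadic cube in $\Theta$ such that a uniform point of the cube has density exactly $L\pi_0/Z$. Further digits of the draw are then obtained by tossing coins.

### 2.3 Prior Work

Ho et al. (2018) compute transition probabilities at a cost of order $n^2$ for the SIR model and $n^3$ for the SEIR model. DA-MCMC methods (O'Neill and Roberts, 1999; Fintzi et al., 2017; Morsomme and Xu, 2022) work with individual events, as do particle filters based on exact simulation (King et al., 2016). So does a recent perfect sampler for infection times given removal times and known rates (arXiv:2612.28268). Exact forward simulation is possible at a sublinear power of $n$ (Berenbrink et al., 2020; Petrack and Doty, 2025), but these algorithms do not condition on data.

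Diffusion approximations (Cauchemez and Ferguson, 2008) and dynamical survival analysis (Roy et al., 2026) remove the dependence on $n$ by changing the model. Roy et al. report credible intervals with less than nominal coverage even in populations of 10,000.

Our recursion is related to sliding-window (Wolf et al., 2010) and spectral (Engblom, 2009) methods for the chemical master equation. Tensor methods for that equation have logarithmic cost provided that certain ranks remain small (Dolgov and Khoromskij, 2013). We know of no earlier proof that exact inference from the incidence counts of a whole outbreak is possible in time sublinear in the number of cases.

Several tools below are classical: moment series in the manner of Carleman (1932), state observers (Luenberger, 1964), the extraction of independent Bernoulli variables to obtain smoothness (McDonald, 1979), and the control of a polynomial by its values on a grid (Ehlich and Zeller, 1964).

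## 3 Exact Inference without Data Augmentation

### 3.1 Forward Recursion in a Moving Window

Divide each reporting interval into $m\ge2$ steps of length $\delta=1/m$, where $m$ is a constant, and put $J=Km+1$. Let $\chi_j(x)$ be the indicator of $N(x)=\bar y_k$ if $j=km$ with $k\ge1$, and let $\chi_j\equiv1$ otherwise. Starting from the point mass $\mu_0$ at $X(0)$, define
$$\mu_{j+1}(x')=\sum_x\mu_j(x)\chi_j(x)\,\mathbb P_x\{X(\delta)=x'\}. \tag{1}$$
Then $L(\theta)$ is the total mass of $\mu_J$.

Suppose that $\mu_j$ essentially lives on a lattice box $\mathcal B_j$ with lower corner $u_j$, and put $\hat\mu_j(\xi)=\sum_x\mu_j(x)e^{\mathrm i\xi\cdot(x-u_j)}$. Suppose also that only a set $\Xi_j$ of the discrete Fourier frequencies of the box matters. Fourier inversion turns (1) into $\hat\mu_{j+1}\approx\hat\mu_jT_j$, where, for $\xi\in\Xi_j$ and $\xi'\in\Xi_{j+1}$,
$$T_j(\xi,\xi')=\frac1{\#\mathcal B_j}\sum_{x\in\mathcal B_j}\chi_j(x)\,\mathbb E_xe^{\mathrm i\zeta},\qquad \zeta=\xi'\cdot\{X(\delta)-u_{j+1}\}-\xi\cdot(x-u_j). \tag{2}$$

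Three facts make this recursion fast. When about $v$ individuals are infected, the following hold up to logarithmic factors.

1. Given the past counts, $V$ is determined to within $\sqrt v$.
2. The law of $V$ is smooth at the scale $\sqrt v$, so that $\Xi_j$ is small.
3. The expectation in (2) is close to a low-degree polynomial in $x$, which can be summed over the box in closed form.

The proof of the second fact is motivated by the surrogate process of Morsomme and Xu (2022), which decouples the susceptibles from the infection rate. We observe that, over a short step, a positive fraction of the susceptibles are exactly decoupled in the true process.

### 3.2 Importance of the Observed Counts

The first fact fails without data. The random timing of the early infections spreads the later prevalence over a range of order $n$.

To see why the counts help, linearize the mean-field equations at $V=0$ and $S=ns$. This gives
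$$\dot V=MV,\qquad M=M(\theta,s)=A+\alpha\Gamma .$$
Here $A$ describes the progression through the phases, $\Gamma V\in\mathbb R^g$ is the vector of infection rates, and the columns of $\alpha$ are the entrance laws. We require that no growing oscillation is hidden by the reporting schedule.

**Condition (A).** For all $\theta\in\Theta$ and all positive $s$ with $\sum_as_a\le1$, every eigenvalue $\lambda$ of $M(\theta,s)$ with $\operatorname{Re}\lambda\ge0$ satisfies $|\operatorname{Im}\lambda|<\pi$.

**Proposition 1.** *Condition (A) holds in each of the following cases.*

1. *There is one group, and the latent period is absent or is a sum of at most two independent exponential variables. The rates and the phase-type infectious period are arbitrary.*
2. *All $\kappa_{aa'}<\pi/2$. The groups and both phase-type periods are arbitrary.*

In particular, the SIR and SEIR models satisfy (A) for any reporting interval. The proof is in Appendix A.

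We position the boxes with an *observer*, a solution of the mean-field equations that is corrected at each reporting time in proportion to its prediction error. Algorithm 1 summarizes the method.

**Algorithm 1** (exact draw from the posterior).

1. Divide $\Theta$ into small cubes. On each cube, approximate the observer by a polynomial in $\theta$.
2. Place the boxes along the observer, approximate the matrices $T_j$ by polynomials in $\theta$, and multiply them.
3. Cover the region under the resulting graph using quantifier elimination.
4. Draw a point $(\theta,t)$ from this cover, and accept it if $t\le L(\theta)\pi_0(\theta)$. Compute only as many digits as the comparison needs.

### 3.3 Polylogarithmic Running Time

**Theorem 1.** *Assume (A). Given any data and any integer $B\ge K\log_2n$, a deterministic algorithm computes in time $CB^C$ a partition of $\Theta$ into cubes $Q$ and, for each cube, a polynomial $P_Q$ with rational coefficients and a set $R_Q\subset Q$ defined by polynomial inequalities, such that*
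$$\bigl|L(\theta)-P_Q(\theta)\mathbf 1\{\theta\in R_Q\}\bigr|\le2^{-B}\qquad\text{for all }\theta\in Q .$$

In particular, $L(\theta)$ can be evaluated with relative error $2^{-b}$ in time polynomial in $b+K\log n+\log\{1/L(\theta)\}$. Our main result follows from this representation.

**Theorem 2.** *Assume (A). For any data with $Z>0$, Algorithm 1 returns an exact draw from the posterior in expected time at most $C\{K\log n+\log(1/Z)\}^C$. If the data are generated under any $\theta^*\in\Theta$, the expected time, averaged over the data, is at most $C(K\log n)^C$.*

Repeated runs give independent draws. The theorem applies equally to major and minor outbreaks, to outbreaks observed only before their peak, and to models whose parameters are not identifiable. Theorem 1 is proved in Appendices B–D, and Theorem 2 in Appendix E.

## 4 Arbitrary Infectious Periods

The sampler of Morsomme and Xu (2022) is formulated for any law $\mathcal F$. No single algorithm can extend Theorem 1 to that generality unless P = NP.

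**Theorem 3.** *Consider the SIR model with one group, one initial case, $p=1$, $K=2$ and $\kappa\in[1,3/2]$. Let $\mathcal F$ be the uniform law on a finite set of rationals given as input. If $L$ can be computed to within $2^{-b}$ in time polynomial in $b$ and the binary length of the input, then P = NP.*

The proof is in Appendix F. Earlier hardness results for epidemics, such as that of Shapiro and Delgado-Eckert (2010), encode the instance in a contact network. Here mixing is homogeneous.

## 5 Discussion and Conclusion

For the standard compartmental models, the complexity of exact Bayesian inference from incidence counts is governed by the length of the data, and depends on the number of unobserved events only logarithmically. The same proof handles latency, under-reporting, non-homogeneous mixing and time-varying transmission, the four extensions proposed by Morsomme and Xu (2022), in the forms given in Section 2.1.

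The results have three limitations. First, they are complexity bounds. The exponents are large and grow with the numbers of phases and parameters, and we do not claim that the algorithm is competitive at realistic population sizes. Second, a data set that the model fits very badly can have $\log(1/Z)$ of order $n$. The sampler then remains exact, but the bound on its cost is only polynomial in $n$ and $K$. Third, the parameter space is compact and the periods are phase-type. Neither Theorem 2 nor Theorem 3 decides the case of a fixed Weibull law.

# Appendix

## A Proof of Proposition 1

Let $Mw=\lambda w$ with $w\ne0$ and $\operatorname{Re}\lambda\ge0$. The eigenvalues of $A$ have negative real parts, so $\iota=\Gamma w\neq0$ and $w=(\lambda-A)^{-1}\alpha\iota$. Applying $\Gamma$ gives
$$\iota_a=s_a\sum_{a'}\kappa_{aa'}\,\ell_{a'}(\lambda)f_{a'}(\lambda)\,\iota_{a'},\qquad f_a(\lambda)=\int_0^\infty e^{-\lambda t}\bar F_a(t)\,dt,$$
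where $\ell_a$ is the Laplace transform of the latent period and $\bar F_a$ is the survival function of $\mathcal F_a$. For $\lambda\ne0$ we have $|\ell_a|\le1$ and $|f_a|\le2/|\lambda|$. Summing absolute values over $a$ gives $|\lambda|\le2\max\kappa_{aa'}$, which proves case 2.

In case 1, suppose that $\omega=\operatorname{Im}\lambda>0$. The equation reads $\kappa sf(\lambda)=\prod_i(1+\lambda/\eta_i)$, with at most two factors and rates $\eta_i>0$. Each factor has argument in $(0,\pi/2)$, so $\operatorname{Im}f(\lambda)\ge0$. However, the smooth function $\psi(t)=e^{-t\operatorname{Re}\lambda}\bar F(t)$ decreases from $1$ to $0$, so
$$\operatorname{Im}f(\lambda)=-\int_0^\infty\psi(t)\sin(\omega t)\,dt=\int_0^\infty\frac{1-\cos\omega t}{\omega}\,\psi'(t)\,dt<0 .$$
This is a contradiction. Since $M$ is real, $\omega<0$ is also impossible, and $\lambda$ is real. ∎

## B One Step of the Epidemic

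Throughout, $|\cdot|$ is the $\ell^1$ norm. A *real state* is a vector $x=(V,N,U)\in[0,\infty)^D$ with $S\ge0$ and $|V|+|S|\le2n$. A *state* is a real state with integer entries. The process preserves the set of states. Its mean-field flow $\phi_t(x;\theta)$ preserves the convex set of real states. We write $\phi=\phi_\delta$, and suppress the dependence of $\kappa$ on the step.

In the construction of Sellke (1983), a susceptible is infected when its cumulative infection rate exceeds an independent standard exponential threshold. That cumulative rate is at most $C/n$ times the sum of all individuals' potential infectious periods. It is therefore bounded by a constant with probability at least $1-e^{-cn}$. Counting the thresholds above this constant gives $\varepsilon>0$ such that
$$\mathbb P_\theta\{S_a(t)\ge2\varepsilon n\text{ for all }a,t\}\ge1-Ce^{-cn}. \tag{3}$$
We fix this $\varepsilon$ and then take $\delta$ to be a sufficiently small constant.

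For a polynomial $f=\sum_\nu f_\nu x^\nu$, put $\|f\|=\sum_\nu|f_\nu|(2n)^{|\nu|}$. Let $\mathcal G$ be the generator of $X$.

**Lemma 1.** *If $f$ has degree at most $k$ and $k+l\le n$, then for every state $x$,*
$$\Bigl|\mathbb E_xf(X(\delta))-\sum_{i<l}\frac{\delta^i}{i!}\mathcal G^if(x)\Bigr|\le2^{k-l}\|f\| .$$

*Proof.* The norm is submultiplicative and bounds $|f|$ on states. Each jump $e$ has entries in $\{-1,0,1\}$, so
$$\|f(\cdot+e)-f\|\le\{(1+1/(2n))^k-1\}\|f\|\le(k/n)\|f\| .$$
Each rate has degree at most two and norm at most $Cn$. Hence $\mathcal Gf$ has degree at most $k+1$ and norm at most $Ck\|f\|$. The Taylor remainder is at most
$$\frac{\delta^l}{l!}\|\mathcal G^lf\|\le(C\delta)^l\binom{k+l}{l}\|f\|,$$
and we take $C\delta\le1/4$. ∎

**Lemma 2.** *For every state $x$ and $0\le\lambda\le2\pi$,*
$$\mathbb E_x\exp\{\lambda|X(\delta)-\phi(x)|\}\le C\exp(C\lambda^2|V|).$$

*Proof.* Let $W$ be the martingale part of $X$ and let $W^*=\sup_{t\le\delta}\max_i|W_i(t)|$. The drift is $C$-Lipschitz on real states. By Gronwall's inequality, $|X(t)-\phi_t(x)|\le C_1W^*$, with $C_1$ independent of $\delta$. By the same argument, the total jump rate is at most $C(|V|+z)$ until $\max_i|W_i|$ reaches $z$. Stopping the exponential martingales of $\pm W_i$ at that time gives
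$$\mathbb P(W^*\ge z)\le2D\exp\{-uz+C\delta(|V|+z)u^2e^u\}\le2D\exp(-uz/2+u^2|V|)$$
for $0\le u\le8\pi C_1$, provided that $\delta$ is small. Integrating gives $\mathbb Ee^{uW^*/4}\le1+2De^{u^2|V|}$. Take $u=4C_1\lambda$. ∎

**Lemma 3.** *Let $x$ be a state with all $S_a\ge\varepsilon n$, and let $\xi\in[-\pi,\pi]^D$.*

1. *We have $|\mathbb E_xe^{\mathrm i\xi\cdot X(\delta)}|\le C\exp(-c|V||\xi|^2)$.*
2. *If $p<1$, $t\ge\delta$, and the event $\mathcal E$ is determined by the path of $N$, then $|\mathbb E_x\mathbf 1_{\mathcal E}e^{\mathrm i\xi\cdot X(t)}|\le C\exp(-c|V||\xi_U|^2)$, where $\xi_U$ consists of the $U$-coordinates of $\xi$.*

*Proof.* Construct the step from independent ingredients. Each ordered pair of individuals has a Poisson process of contacts, which transmit when the source is infectious and the target is susceptible. Each individual has a course of infection and a reporting coin.

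Call the individuals counted in $V$ at time $0$ *active*. Call an initial susceptible *quiet* if, during $[0,\delta]$, it has no contact in either direction with another initial susceptible. A quiet individual infects nobody during the step, and can be infected only by an active one.

Let $\mathcal H$ be generated by all the ingredients except the courses and coins of the quiet individuals and the contacts they receive from active ones. Then $\mathcal H$ determines the evolution of everybody else. Given $\mathcal H$, the quiet individuals are independent.

Let $G\in\mathcal H$ be the event that each group has at least $\varepsilon n/2$ quiet members, and that the active individuals are infectious for a total time of at least $c|V|$ during $[0,\delta/2]$. The number of contacts among initial susceptibles is Poisson with mean at most $C\delta n$, and the active individuals have independent courses. For small $\delta$, Chernoff bounds and $|V|\le2n$ give $\mathbb P(G^c)\le Ce^{-c|V|}$.

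On $G$, a quiet member of group $a$ stays susceptible, and contributes $0$ to $X(\delta)$, with conditional probability at least $c$. Each of the following contributions has conditional probability at least $c|V|/n$:

- $e_{N_a}$, if it is reported and removed;
- $e_{N_a}+e_i$, if it is reported and occupies a given phase $i$ of its group;
- $e_{U_a}$, if it is unreported and removed (when $p<1$).

For some group and some contribution $e$ in this list, $\xi\cdot e$ is at distance at least $\max_i|\xi_i|/2$ from $2\pi\mathbb Z$. A random vector taking the values $0$ and $e$ with probabilities $p_0$ and $p_1$ has a characteristic function of squared modulus at most $1-2p_0p_1\{1-\cos(\xi\cdot e)\}$. Multiplying over the quiet members of that group proves part 1.

For part 2, continue the epidemic after time $\delta$ by Sellke's construction, giving every initial susceptible a fresh threshold, course and coin. Call a quiet individual *hidden* if it ends the step either susceptible, or unreported and removed. Enlarge $\mathcal H$ by the set of hidden individuals, the ingredients of the other quiet individuals, and all the fresh variables. The indicators that the hidden individuals were infected during the step remain independent. On $G$, their success probabilities lie in $[c|V|/n,1-c]$.

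Outside a further event of probability $Ce^{-cn}$, determined by the enlarged $\sigma$-field, two statements hold. First, the sum of the remaining and fresh infectious periods bounds all future cumulative infection rates by a constant $C_2$. Second, each group has at least $cn$ hidden individuals with threshold above $C_2$. These individuals cannot be infected after time $\delta$. Their indicators therefore affect neither $N$ nor $V(t)$, and simply add to $U(t)$. Conditioning on all other indicators and multiplying characteristic functions proves part 2. ∎

## C Tracking the Hidden State

In this appendix and the next, $B\ge K\log_2n$ exceeds a large constant, and *negligible* means $O(e^{-cB^2})$. We assume that $n\ge B^{100}$. Smaller populations are treated at the end of Appendix D.

### The flow

After the counts are divided by $n$, the mean-field equations are polynomial and do not involve $n$. For $t\le1$, the flow thus extends analytically to complex $x$ within $cn$ of a real state and complex parameters within $c$ of $\Theta$. The increment $\phi_t(x)-x$ is $O(n)$ there and vanishes at $V=0$. On a slightly smaller neighbourhood, Cauchy's estimates give
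$$|\partial_V\phi_t|\le C,\qquad|\partial_{N,U}(\phi_t-x)|\le C|V|/n,\qquad|\partial_\theta\phi_t|\le C|V|. \tag{4}$$
At $V=0$, the derivatives in $V$ of the $V$- and $N$-components of $\phi_1$ are
$$e^M\qquad\text{and}\qquad H=p\,\Gamma\int_0^1e^{tM}dt .$$

The matrix $M$ is irreducible with nonnegative off-diagonal entries, so $e^{tM}$ has positive entries for $t>0$. Now let $x$ be a real state with all $S_a\ge\varepsilon n$. Each $S_a$ stays above $cn$ during a step, so comparison with a linear system shows that
$$\text{each coordinate of }V(\phi(x)),\ N(\phi(x))-N\text{ and }U(\phi(x))-U\text{ lies in }[c|V|,C|V|]. \tag{5}$$

### Typical paths

A possible path $x_0,\dots,x_j$ of the chain $X(l\delta)$ is *$\theta$-typical* if all $S_a(x_l)\ge2\varepsilon n$ and
$$|x_{l+1}-\phi(x_l;\theta)|\le B\sqrt{|V(x_l)|+B^2}\qquad(l<j).$$
By (3), and by Lemma 2 with $\lambda=cB/\sqrt{|V|+B^2}$, atypical paths of length at most $J$ have negligible total probability. The path *fits* if $N(x_{km})=\bar y_k$ whenever $km<j$. Thus $\mu_j$ is the law of the endpoint, restricted to fitting paths.

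We read the relevant scales from the data. Put $v_0=|V(0)|+B^2$ and $v_k=|y_k|+B^2$. Define
$$\sigma_j=\lceil\sqrt{v_k}\rceil\quad(km<j\le(k+1)m),\qquad\sigma_0=\sigma_1,\qquad\sigma_j^*=\max_{l\le j}\sigma_l .$$
Set $\sigma_{ji}=\sigma_j$ if $i$ is a coordinate of $V$ or $N$, and $\sigma_{ji}=\sigma_j^*$ if it is a coordinate of $U$.

**Lemma 4.** *On a typical fitting path $x_0,\dots,x_j$,*
$$|V(x_l)|+B^2\asymp\sigma_l^2\quad(0\le l\le j),\qquad\sigma_l\asymp\sigma_{l-1},\quad x_{li}\ge c\sigma_{li}^2-CB^2\quad(1\le l\le j).$$

*Proof.* For any $\eta>0$ we have $B\sqrt{|V|+B^2}\le\eta|V|+C_\eta B^2$. By (5), each coordinate of $V(x_{l+1})$ and each one-step increment of a counter is therefore, after adding $B^2$, comparable to $|V(x_l)|+B^2$. Summing the increments of $N$ over a reporting interval gives the first two claims. The third follows because the counters are nondecreasing. ∎

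If $|\bar y_K|>n$, or if the data violate $\sigma_j\asymp\sigma_{j-1}$, then no typical path of length $J$ fits. In that case $L$ is negligible on $\Theta$, and Theorem 1 holds with $R_Q=\emptyset$. We exclude this case from now on.

In particular, $\sigma_j^*\le C\sqrt n$. If $|x_i-x'_i|\le R\sigma_{ji}$ for all $i$, we may change $(N,U)$ first and $V$ second, and (4) gives
$$|\phi(x)_i-\phi(x')_i|\le CR\sigma_{ji}\{1+|V(x)|/\sigma_j^2\}. \tag{6}$$

### The observer

Let $(\theta,s)$ range over the compact set where $s_a\ge\varepsilon$ and $|s|\le1$. By the Perron–Frobenius theorem, $M$ has a simple real eigenvalue $r$ that exceeds the real parts of all the others and has positive left and right eigenvectors. Consequently $|e^{tM}V|\ge c_0e^{rt}|V|$ for $V\ge0$, with a uniform $c_0\in(0,1]$.

We claim that $Hw\ne0$ for every eigenvector $w$ of $e^M$ whose eigenvalue has modulus at least $\min(1,e^r)$. If $r<0$, then $w$ is the Perron vector and the claim is clear. If $r\ge0$, Condition (A) places the relevant eigenvalues of $M$ in the strip $|\operatorname{Im}\lambda|<\pi$, where the exponential is injective with nonzero derivative. So $Mw=\lambda w$ for one such $\lambda$, and $Hw=p\,\Gamma w\int_0^1e^{\lambda t}dt$. The integral is nonzero in the strip, and $\Gamma w\ne0$ as in Appendix A.

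The pole placement theorem (Sontag, 1998) states that the eigenvalues of $e^M-\Lambda H$ can be moved to zero by a choice of the real matrix $\Lambda$, except for eigenvalues of $e^M$ that have an eigenvector in $\ker H$. Hence some rational *gain* $\Lambda$ makes the spectral radius less than $\min(1,e^r)$. In a suitable operator norm, this inequality holds with a margin on a neighbourhood of $(\theta,s)$.

By compactness, there are an integer $m_0$ and a finite table with the following property. From any approximation of $(\theta,s)$ to within $c$, the table returns a gain such that
$$\|(e^M-\Lambda H)^{m_0}\|\le\gamma/2,\qquad\gamma=\tfrac12c_0\min(1,e^{rm_0}), \tag{7}$$
where $\|\cdot\|$ now denotes the $\ell^1$ operator norm.

Fix a cube $Q\subset\Theta$ of diameter at most $B^{-40}$ and centre $\theta_Q$. Group the reporting intervals into blocks of $m_0$. Throughout the block that starts at time $k$, use the gain returned for $\theta_Q$ and $\{S(0)-\bar y_k/p(\theta_Q)\}/n$, or any gain in the table if this point is out of range.

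For a complex parameter $\vartheta$, put $\omega(\vartheta)=1/p(\vartheta)-1$. Let $\Psi_l(z;\vartheta)=\phi(z;\vartheta)$ unless $l+1=km$, in which case
$$\Psi_l(z;\vartheta)=\phi(z;\vartheta)+\bigl(\Lambda\iota,\ \iota,\ \omega(\vartheta)\iota\bigr),\qquad\iota=\bar y_k-N(\phi(z;\vartheta)).$$
The *observer* is given by $\hat x_0=X(0)$ and $\hat x_{l+1}(\vartheta)=\Psi_l(\hat x_l(\vartheta);\vartheta)$.

**Lemma 5.** *Let $\theta\in Q$, and let $x_0,\dots,x_j$ be $\theta$-typical with $N(x_{km})=\bar y_k$ for all $km\le j$. Let $B\le h\le B^5$, and let $\vartheta\in\mathbb C^q$ satisfy $\tau=|\vartheta-\theta|\le B^{-3}$. If $z_0=x_0$ and $|z_{l+1}-\Psi_l(z_l;\vartheta)|\le h\sigma_l$ for $l<j$, then*
$$|z_{li}-x_{li}|\le CB^2(h\sigma_{li}+\tau\sigma_{li}^2)\qquad(l\le j).$$

*Proof.* Write $e_l=z_l-x_l$, $\rho_l=h\sigma_l+\tau\sigma_l^2$ and $\rho_l^*=\max_{l'\le l}\rho_{l'}$. The claimed bound is $O(n/B)$. Arguing by induction, we may assume that $|e_l|\le nB^{-1/2}$ at all earlier steps, so that (4) applies.

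*Counters.* At reporting times, $|N(e_{km})|\le C\rho_{km}$. The quantity $U-\omega(\vartheta)N$ is preserved by $\Psi_l(\cdot;\vartheta)$, and there are at most $CB$ steps. It is therefore $O(Bh\sigma_l^*)$ along $z$. Likewise, $U-\omega(\theta)N$ is $O(B^2\sigma_l^*)$ along $x$. Since $|N(x_{km})|\le CB(\sigma_{km}^*)^2$, we obtain
$$|U(e_{km})|\le CB\rho_{km}^* .$$
The bound along $x$ also shows that each gain was looked up at a point within $O(1/B)$ of $(\theta,S(x_{km})/n)$, where $k$ is the start of its block. So (7) holds there.

*One reporting interval.* Up to errors $O(h\sigma_{km})$, both $V(z_{(k+1)m})$ and $V(x_{(k+1)m})$ are obtained by applying the map $V(\phi_1)+\Lambda\{\bar y_{k+1}-N(\phi_1)\}$. The arguments are $(z_{km};\vartheta)$ and $(x_{km};\theta)$ respectively. Pass from the second argument to the first by changing $(N,U,\theta)$ first. By (4), this alters the result by at most
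$$C\rho_{km}+C\sigma_{km}^2(B\rho^*_{km}/n+\tau)\le CB\rho_{km}.$$
Then change $V$ along a segment. This gives
$$V(e_{(k+1)m})=G_kV(e_{km})+O(B\rho_{km}), \tag{8}$$
where $\|G_k\|\le C$ and $G_k=e^M-\Lambda H+O(|V(x_{km})|/n+B^{-1/2})$. Here $M$ and $H$ are evaluated at $(\theta,S(x_{km})/n)$.

*Products.* Call a block *calm* if $\kappa$ is constant on it and $|V|\le\eta n$ at its start, where $\eta$ is a small constant chosen after $m_0$. By (5), a block starting with $|V|>\eta n$ contains at least $c\eta n$ infections. Hence at most $C$ blocks are not calm.

On a calm block, $|V|/n$ and the change in $S/n$ are $O(\eta)$. By (7), the product of the $G_k$ over the block has norm at most $\gamma\le1/2$. The values $V$ and $V'$ of the path at the two ends of the block satisfy
$$V'=e^{m_0M}V+O\bigl(\eta|V|+B\sqrt{|V|+B^2}\bigr),$$
so $|V'|\ge\gamma|V|-C_3B^2$. Put $w_k=|V(x_{km})|+2C_3B^2$, which is comparable to $\sigma_{km}^2$. Across a calm block, $w_k$ is multiplied by at least $\gamma$. The norm of the block product is thus at most $1$, and also at most the factor by which $w_k$ changes. Other blocks and incomplete blocks cost a constant factor in total. Therefore
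$$\|G_{k-1}\cdots G_l\|\le C\min(1,w_k/w_l).$$
Solving (8), we find
$$|V(e_{km})|\le CB\sum_{l<k}\min(1,w_k/w_l)\,(h\sqrt{w_l}+\tau w_l)\le CB^2\rho_{km}.$$
This proves the claim at reporting times. The same comparison over fewer than $m$ steps proves it at the other times. ∎

## D Proof of Theorem 1

We first show that the recursion of Section 3.1 is accurate along any approximate trajectory that matches the data. We then construct such a trajectory as a polynomial in $\theta$.

Let $\tilde\phi(x;\theta)$ be the Taylor polynomial of $t\mapsto\phi_t(x;\theta)$ with $B^2$ terms, evaluated at $t=\delta$. It is a polynomial in $(x,\theta)$. If $\max_i|x_i|\le3n$ and $\delta$ is small, the flow is analytic and $O(n)$ on $|t|\le2\delta$. Hence $\tilde\phi-\phi$ is negligible there.

A real sequence $z_0=X(0),z_1,\dots,z_J$ is a *guide* for $\theta$ if, for all indices,
$$N(z_{km})=\bar y_k,\qquad|z_{j+1}-\tilde\phi(z_j;\theta)|\le B^4\sigma_j,\qquad z_{ji}\ge-B^4\sigma_{ji},$$
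$$|V(z_j)|\le B^4\sigma_j^2,\qquad S_a(z_j)\ge\varepsilon n,\qquad|V(z_j)|+|S(z_j)|\le3n/2 .$$
Integer corners $u_1,\dots,u_J$ are *admissible* for the guide if
$$(z_{ji}-3B^8\sigma_{ji})_+\le u_{ji}\le(z_{ji}-B^8\sigma_{ji})_+ . \tag{9}$$
Put $u_0=X(0)$, $\mathcal B_0=\{u_0\}$ and $\Xi_0=\{0\}$. For $j\ge1$, let
$$\mathcal B_j=\{x\in\mathbb Z^D:0\le x_i-u_{ji}<5B^8\sigma_{ji}\}.$$
Let $\Xi_j$ consist of the discrete Fourier frequencies $\xi\in(-\pi,\pi]^D$ of this box with $|\xi_i|\le B^2/\sigma_{ji}$ for all $i$. The set $\Xi_j$ depends only on the data and $B$, and has at most $B^{11D}$ elements.

**Proposition 2.** *In time $B^C$ one can compute matrices $\tilde T_j$ whose entries are polynomials of degree at most $CB^{18}$ in $(u_j,u_{j+1},\theta)$, with the following property. Whenever the corners are admissible for a guide for $\theta$, the difference $L(\theta)-(\tilde T_0\cdots\tilde T_{J-1})(0,0)$ is negligible.*

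*Proof.* *Localization.* A guide has prediction errors $|\iota|\le CB^4\sigma_l$. It therefore satisfies the hypothesis of Lemma 5 with $\vartheta=\theta$, $h=B^5$ and any cube $Q\ni\theta$. Given a typical fitting path of length $j$, apply that lemma up to step $j-1$ and (6) for the last step. We get
$$|x_{ji}-z_{ji}|\le CB^7\sigma_{ji}\le B^8\sigma_{ji},$$
so $x_j\in\mathcal B_j$ by (9). Thus $\mu_j$ has negligible mass outside $\mathcal B_j$.

*Smoothness.* Let $\xi$ be a discarded frequency, so that $B^2/\sigma_{ji}<|\xi_i|\le\pi$ for some $i$. If $i$ is a coordinate of $V$ or $N$, condition on the path up to step $l=j-1$. If it is a coordinate of $U$, condition up to a step $l<j$ with $\sigma_l\ge c\sigma_j^*$. On typical fitting paths, Lemma 4 and $\sigma_{ji}\ge B^2/\pi$ give $|V(x_l)|\ge c\sigma_{ji}^2$. The corresponding part of Lemma 3 shows that $\hat\mu_j(\xi)$ is negligible.

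Fourier inversion now gives, for $x\in\mathcal B_j$,
$$\mu_j(x)=\frac1{\#\mathcal B_j}\sum_{\xi\in\Xi_j}\hat\mu_j(\xi)e^{-\mathrm i\xi\cdot(x-u_j)}+O(e^{-cB^2}).$$
Every point of $\mathcal B_j$ is nonnegative and within $6B^8\sigma_{ji}$ of $z_j$ in coordinate $i$, so it is a state. Since $\#\mathcal B_j\le e^{CB}$, substitution in (1) shows that $\hat\mu_{j+1}-\hat\mu_jT_j$ is negligible.

*Polynomial entries.* First round the frequencies in (2) to $B^3$ bits, which changes $T_j$ negligibly. For $x\in\mathcal B_j$, the guide conditions and (6), applied at $z_j$, give
$$|V(x)|\le B^9\sigma_j^2,\qquad|\phi(x)_i-u_{j+1,i}|\le CB^{12}\sigma_{j+1,i}.$$
Lemma 2 with $\lambda=2\max_i|\xi'_i|$ then yields $\mathbb E_xe^{2|\zeta|}\le\exp(B^{15})$. Replacing $e^{\mathrm i\zeta}$ by the first $k=B^{16}$ terms of its Taylor series causes an error of at most
$$\mathbb E_x|\zeta|^k/k!\le2^{-k}\,\mathbb E_xe^{2|\zeta|},$$
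which is negligible.

As a polynomial in $X(\delta)$, the truncated series has norm at most $(Cn)^k\le2^{CB^{17}}$. Lemma 1 with $l=B^{18}$ therefore replaces its expectation, with negligible error, by an explicit polynomial in $(x,u_j,u_{j+1},\theta)$. We sum this polynomial over $x-u_j$ using the formulas for power sums. At a reporting time we substitute $N=\bar y_k$, which lies in the range of the box, and sum over the other coordinates. This defines $\tilde T_j$. The number of variables is bounded, and all degrees and bit lengths are at most $B^C$, so the computation takes time $B^C$.

*Accumulation of errors.* We have $|\hat\mu_j|\le1$ and $|\tilde T_j|\le2$ entrywise. Errors are thus amplified by at most $J(2B^{11D})^J\le e^{CB\log B}$, and they remain negligible. Finally, $L(\theta)=\hat\mu_J(0)$. ∎

*Proof of Theorem 1.* Partition $\Theta$ into at most $B^C$ cubes of diameter at most $B^{-40}$, and fix one such cube $Q$.

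*Construction.* Run the observer at the nodes of a regular grid in $Q$ with $B+1$ nodes per axis, using $\tilde\phi$ and rounding to $B^2$ bits. If a coordinate ever exceeds $3n$ in modulus, set $R_Q=\emptyset$. Otherwise, let $z_j(\theta)$ be the interpolating polynomials.

Call a pair $(j,i)$ with $j\ge1$ *large* if $\sigma_{ji}>B^{40}$, and *small* otherwise. Let $R_Q$ be the set of $\theta\in Q$ for which $z(\theta)$ is a guide and
$$z_{ji}(\theta)\ge3B^8\sigma_{ji}\ \text{ for large pairs},\qquad|z_{ji}(\theta)-z_{ji}(\theta_Q)|\le B^4\sigma_{ji}\ \text{ for small pairs}.$$
These are at most $B^C$ polynomial inequalities. Let $P_Q$ be the real part of $(\tilde T_0\cdots\tilde T_{J-1})(0,0)$ after substituting
$$u_{ji}=z_{ji}(\theta)-2B^8\sigma_{ji}\ \text{ for large pairs},\qquad u_{ji}=(\lfloor z_{ji}(\theta_Q)\rfloor-2B^8\sigma_{ji})_+\ \text{ for small pairs}.$$
We substitute before multiplying. Only $q$ variables are then involved, and the product takes time $B^C$.

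*Accuracy on $R_Q$.* Fix $\theta\in R_Q$. The small corner coordinates satisfy (9). The large ones need not be integers, but each is the midpoint of an interval of length at least $B^{48}$ in which every integer satisfies (9). The error in Proposition 2 is a polynomial of degree at most $B^{19}$ in each corner coordinate.

Markov's inequality bounds the derivative of a real polynomial of degree $k$ on an interval of length $\ell$ by $2k^2/\ell$ times its supremum. On an interval with integer endpoints and $\ell\ge2k^2$, the supremum is therefore at most twice the maximum over the integers. Applying this in each large coordinate costs a factor of at most $2^{DJ}$. So $L(\theta)-P_Q(\theta)$ is negligible.

*Accuracy off $R_Q$.* Suppose that $\theta\in Q$ has a typical fitting path $x$ of length $J$. By Lemma 5 with $h=B$, the observer is analytic and $O(n)$ on the ball $|\vartheta-\theta|\le B^{-3}$. The computation at the nodes therefore does not abort, and its errors, amplified by at most $C^J$, are negligible. The interpolation error on $Q$ is at most $nC^BB^{-37B}$. Hence $|z_j-\hat x_j|\le1$ on $Q$.

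Lemma 5 now gives $|z_{ji}(\theta)-x_{ji}|\le CB^3\sigma_{ji}$. For small pairs it gives the same bound for $z_{ji}(\theta_Q)$, because $|\theta_Q-\theta|\sigma_{ji}\le1$. By (6) and typicality, the prediction errors of the observer at $\theta$ are at most $CB^3\sigma_j$. Together with Lemma 4, these bounds verify every inequality defining $R_Q$. Thus for $\theta\in Q\setminus R_Q$ no typical path of length $J$ fits, and $L(\theta)$ is negligible.

For large $B$, negligible errors are below $2^{-B}$, and we may always increase $B$ to a large constant. This proves the theorem when $n\ge B^{100}$.

If $n<B^{100}$, the generator is a matrix of size and norm at most $B^C$. Truncating the exponential series in (1) after $B^C$ terms gives a polynomial within $2^{-B}$ of $L$ on all of $\Theta$. ∎

## E Proof of Theorem 2

We use the following fact (Basu et al., 2006, Chapters 10, 11 and 14). For first-order formulas over the reals with rational coefficients and a bounded number of variables, quantifier elimination and real root isolation take time polynomial in the size of the formula. Polynomials are written out densely.

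**Lemma 6.** *Fix $k$. Let $E\subset[0,1]^k$ be nonempty and defined by such a formula of size at most $\Sigma$, and let $B\le\Sigma$. In time $\Sigma^C$ one can compute a rational number $w$ and a description of a probability density $\rho$, constant on dyadic cubes of side $2^{-B}$, such that*
$$\rho\ge1/w\ \text{ on }E,\qquad w\le\Sigma^C\{\operatorname{vol}(E)+2^{-B}\}.$$
*The density can be evaluated exactly, and a cube drawn from it, in expected time $\Sigma^C$.*

*Proof.* We use induction on $k$, with $w=1$ for $k=0$. Let $E^+$ be the set of points of $[0,1]^k$ within $2^{-B}$ of $E$ in the supremum norm. It is obtained by thickening one coordinate at a time, and each intermediate set meets each axis-parallel line in at most $\Sigma^C$ intervals. Hence $\operatorname{vol}(E^+)\le\operatorname{vol}(E)+\Sigma^C2^{-B}$.

Let $\nu\le\Sigma^C$ bound the number of intervals in a fibre of $E^+$ along the last coordinate. For $0\le i\le B$, let $E_i\subset[0,1]^{k-1}$ be the set of points above which the longest such interval has length in $(2^{-i-1},2^{-i}]$. These sets are defined by formulas with a bounded number of variables, and they cover the projection of $E$. Apply the induction hypothesis to each nonempty $E_i$ to obtain $(w_i,\rho_i)$, and put $w=\sum_i\nu2^{-i}w_i$. The bound on $w$ follows from
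$$\sum_i2^{-i-1}\operatorname{vol}(E_i)\le\operatorname{vol}(E^+).$$

To sample, choose $i$ with probability $\nu2^{-i}w_i/w$ and draw a dyadic cube $Q'$ from $\rho_i$. Then choose uniformly among the dyadic intervals $I$ of length $2^{-B}$ for which $Q'\times I$ meets $E$, or among all such intervals if none does. Their union consists of at most $\Sigma^C$ intervals and can be computed in time $\Sigma^C$.

If $(x',t)\in E$ with $x'\in E_i\cap Q'$, this union contains $t$ and lies in the fibre of $E^+$ above $x'$. Its length is therefore at most $\nu2^{-i}$, and
$$\rho(x',t)\ge\frac{\nu2^{-i}w_i}{w}\cdot\frac1{w_i}\cdot\frac1{\nu2^{-i}}=\frac1w .\qquad∎$$

*Proof of Theorem 2.* Let $\tilde L$ be the approximation given by Theorem 1. Apply Lemma 6 to
$$E=\{(\theta,t):0\le t\le\min(1,\tilde L(\theta)+2^{-B})\}.$$
This set contains the region under the graph of $L\pi_0$, and its volume is at most $CZ+2^{1-B}$. Hence
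$$Z\le w\le B^{C_4}(Z+2^{-B})$$
for a constant $C_4$. Start with $B$ of order $K\log n$, and double it until $w\ge2B^{C_4}2^{-B}$. This happens for some $B\le C\{K\log n+\log(1/Z)\}$. At that point $2^{-B}\le Z$, so $w\le2B^{C_4}Z$.

Draw $(\theta,t)$ from $\rho$ and retain it with probability $\min\{1,1/(w\rho(\theta,t))\}$. Accept a retained point if $t\le L(\theta)\pi_0(\theta)$. An accepted point is uniform under the graph of $L\pi_0$, so $\theta$ has exactly the posterior law. Each trial succeeds with probability $Z/w\ge1/(2B^{C_4})$.

It remains to carry out the comparison. The derivative of the generator in $\theta$ has norm at most $Cn$, so Duhamel's formula shows that $L$, and hence $L\pi_0$, is $CnK$-Lipschitz. For $l=1,2,\dots$, reveal $B+l$ digits of each coordinate, and evaluate $L\pi_0$ to that precision by Theorem 1. The comparison remains undecided only if
$$|t-L(\theta)\pi_0(\theta)|\le CnK2^{-B-l}.$$
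Since $t$ is uniform on an interval of length $2^{-B}$, this has probability at most $CnK2^{-l}$. A trial therefore takes expected time $B^C$. Acceptance depends only on the revealed digits, so these digits specify an exact draw in the sense of Section 2.2. Wald's identity gives the first claim.

For the second claim, the Lipschitz bound gives
$$Z\ge c\,L(\theta^*)\{L(\theta^*)/(CnK)\}^q .$$
There are at most $(n+1)^{gK}$ possible data sets. Under $\theta^*$, the event $L(\theta^*)\le(n+1)^{-gK}2^{-l}$ thus has probability at most $2^{-l}$. Every fixed moment of $\log(1/Z)$ is therefore bounded by a polynomial in $K\log n$. ∎

## F Proof of Theorem 3

We reduce from exact cover by 3-sets, which is NP-complete (Garey and Johnson, 1979). Take a universe $\{1,\dots,3k\}$ with $k\ge2$ and distinct triples $E_1,\dots,E_r$. Put
$$a_i=\sum_{e\in E_i}(k+1)^e,\qquad t=\sum_{e=1}^{3k}(k+1)^e,\qquad w=2kt .$$
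No carries occur when $k$ of the $a_i$ are added. So an exact cover exists if and only if $t$ is a sum of $k$ of the $a_i$, with repetition allowed.

Let $\mathcal F$ be uniform on $\{w+a_i\}$ and let $\kappa=1/(kw)$. Take two reporting intervals of length $\Delta=kw+t+u$, where $|u|\le1/2$, with counts $(k-1,1)$. Rescaling time by $\Delta$ puts $\kappa$ in $[1,3/2]$.

The last infection occurs after time $\Delta>(k-1)(w+t)$. The transmission tree must therefore be a path through all $k+1$ cases, and all of them are removed before time $2\Delta$. Let $D_0,\dots,D_k$ be their infectious periods, and put $\Sigma=D_0+\dots+D_{k-1}$. The possible infection times have volume $(\Sigma-\Delta)_+^k/k!$. Since $n-k-1\le S\le n$ throughout,
$$L=\{1+O(k^2/n)\}\,G(u),\qquad G(u)=\frac{\kappa^k}{k!}\,\mathbb E\bigl[e^{-\kappa(\Sigma+D_k)}(\Sigma-kw-t-u)_+^k\bigr].$$

The sum $\Sigma$ is an integer. Each of its values other than $kw+t$ contributes to $G$ a polynomial of degree at most $k$ on $[-1/2,1/2]$. The finite difference of order $k+1$ and step $1/(k+1)$ over this interval annihilates these contributions.

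The same difference of $(-u)_+^k$ is a nonzero multiple of the central value of a B-spline. It is thus a nonzero rational with denominator at most $(2k+2)^k$. The finite difference of $G$ is therefore zero if there is no exact cover. Otherwise its modulus is at least $2^{-\ell}$, for some $\ell$ polynomial in the size of the instance. Taking $b$ and $\log n$ polynomially large, $k+2$ evaluations of $L$ distinguish the two cases. ∎
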